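# A Short Proof of the Mean-Field Phase Diagram of Feedback Ising Networks on Heterogeneous Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In feedback Ising networks a homeostatic loop competes with ferromagnetic order, and the outcome depends on the degree distribution. Poggialini, Topal, Lombardi and De Martino recently obtained the mean-field phase diagram from series expansions, a solvable example and numerical checks. We give a short proof for every degree distribution of finite nonzero variance and every positive feedback strength. After the fixed-point equations are solved for the temperature, one inequality shows that there is exactly one pair of phase-separated states below $T=\mathrm{Var}(k)/\langle k\rangle$, and none above. One identity settles the Andronov–Hopf threshold, whose earlier formula needs a correction unless the degree variance equals the mean. When the mean degree far exceeds both the median degree and the feedback strength, we also prove that, in an explicit temperature window, the phase-separated states are stable and no limit cycle exists. Without restrictions on heterogeneity and temperature this last conclusion is false.

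## I. Introduction

Neural populations regulate their own excitability, and their members differ widely in connectivity. Regulation can make a population oscillate, while unequal connectivity can split it into groups with opposite activity. Spin models allow the competition between these effects to be studied exactly.

Feeding the magnetization of an Ising model back into its field turns the ferromagnetic transition into an Andronov–Hopf bifurcation [1,2], a mechanism that has been fitted to brain recordings [3]. Related dissipative mean-field models have been analyzed rigorously through planar systems. They can have a unique attracting cycle [4], or a cycle that coexists with stable fixed points [5].

Poggialini *et al.* [6] combined this feedback with the degree-based mean-field theory of the Ising model [7]. Their main result is a phase diagram with an oscillation threshold and a pitchfork to a *phase-separated* state, in which hubs and low-degree nodes have opposite signs. On highly heterogeneous networks this state is said to stabilize and remove the limit cycle. In Ref. [6] the relevant stability condition is selected numerically. The phase-separated state is treated by a cubic expansion, a zero-temperature calculation, a further expansion for its stability, and an exact solution for two degrees. The removal of the cycle is illustrated by simulation. We know of no other treatment.

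Here we describe the whole phase-separated branch at once, by treating the temperature as the unknown. The inequality $\xi^2\operatorname{sech}^2\xi<\xi\tanh\xi$ then gives existence, uniqueness, supercriticality and one of the three stability conditions. This adapts the classical concavity argument for the Curie–Weiss equation (see Ref. [8] for networks) to the constraint of zero magnetization. Two monotone functions then exclude the cycle under an explicit condition on heterogeneity, feedback and temperature.

Section II states and proves the theorem, and Sec. III discusses its scope. The Appendix shows why its last part needs hypotheses.

## II. Results

Let $\langle\cdot\rangle$ denote the average over a degree distribution $p_k$ with $0<\mathrm{Var}(k)<\infty$. Write

$$
z=\langle k\rangle,\qquad v=\frac{\mathrm{Var}(k)}{z},\qquad \alpha=\frac{\langle k^2\rangle}{z}=z+v .
$$

Let $T=1/\beta>0$ be the temperature and $c>0$ the feedback strength. A node of degree $k$ feels the field $x=ku+h$, and its magnetization obeys $\dot m_k=\sigma-m_k$ with $\sigma=\tanh\beta x$. For $m=\langle m_k\rangle$ and $u=\langle km_k\rangle/z$, the mean-field equations of Ref. [6] are

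$$
\dot m=\langle\sigma\rangle-m,\qquad z\dot u=\langle k\sigma\rangle-zu,\qquad \dot h=-cm. \tag{1}
$$

This vector field is odd and $C^1$. We work in the forward-invariant region $|m|,|u|\le1$. The individual $m_k$ converge whenever $(u,h)$ does, and they add only the eigenvalue $-1$ to the linearization.

A fixed point is *stable* if all its eigenvalues have negative real part, and *unstable* if one has positive real part. It is *phase-separated* if it is not the origin. A *Hopf bifurcation* means a transversal crossing of the imaginary axis by a simple conjugate pair. With finitely many degrees the field is analytic, and Hopf's theorem then gives a branch of periodic orbits.

Let $T_H$ be the larger root of $Q(T)=(2T-\alpha)(T-\alpha)+c(T-z)$, that is,

$$
\boxed{\,T_H=\frac{3\alpha-c+\sqrt{(\alpha+c)^2-8cv}}{4}\,} \tag{2}
$$

with $T_H=-\infty$ if $Q$ has no real root. Following Ref. [6], we use the effective moments

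$$
w_n=\beta\langle k^n\operatorname{sech}^2\beta x\rangle\quad(n=0,1,2),\qquad g=w_2/z .
$$

**Theorem.**

**(i) Onset of oscillations.** The origin is stable for $T>T_c=\max(v,T_H)$ and is not stable at $T_c$. If $T_H>v$ is a simple root, a Hopf bifurcation occurs there. If $v<z$, this is the case for every $c$, and the origin is stable exactly for $T>T_H$.

**(ii) Phase separation.** There is no phase-separated point for $T\ge v$. For $T<v$ there is exactly one pair $\pm(0,u,h)$, $u>0$, and it branches continuously from the origin. As $T\uparrow v$, the boundary degree $k^*=-h/u$ tends to $z$, and $u^2\sim3zT^2(v-T)/\mu_4$ if $\mu_4=\langle(k-z)^4\rangle$ is finite. As $T\to0$, every limit point $K$ of $k^*$ is a median, and $u\to\langle|k-K|\rangle/z$.

**(iii) Stabilization.** The pair is stable if and only if, at these points,

$$
g<2\quad\text{and}\quad R:=(2-g)(1-g)+c\,(w_0-w_1^2/z)>0. \tag{3}
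$$

This holds whenever $g<1$. The pair is born unstable if $\min(c,v)<z$ and stable if $\min(c,v)>z$. For two equally likely positive degrees it is stable exactly for

$$
T<T_{\rm stab}=v\,\frac{\tanh r_*}{r_*},\qquad\text{where } r_*>0 \text{ solves }\ \frac{\sinh 2r_*}{2r_*}=\frac{T_H}{v}. \tag{4}
$$

**(iv) Destruction of the limit cycle.** Let $K$ be a median of the degree, and suppose that

$$
8c\le T,\qquad 50\,(K+T)^2\le zT. \tag{5}
$$

Then the pair exists and is stable, and every trajectory converges to a fixed point. For Lebesgue-almost every initial $(m,u,h)$ the limit is phase-separated.

Condition (5) holds throughout $\max(K,8c)\le T\le z/200$. For any given $c$, this window is nonempty for bimodal networks with large enough hub degree, for broad enough log-normal networks of fixed median, and for power laws with exponent close enough to 2 and a large enough cutoff.

### A. Linear stability and the oscillation threshold

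#### 1. Characteristic polynomial

At any fixed point, a perturbation proportional to $e^{\lambda t}$ satisfies

$$
(\lambda+1)\delta m=w_1\delta u+w_0\delta h,\qquad(\lambda+1-g)\delta u=(w_1/z)\,\delta h,\qquad\lambda\,\delta h=-c\,\delta m .
$$

The characteristic polynomial is therefore

$$
(\lambda+1-g)(\lambda^2+\lambda+cw_0)+cw_1^2/z=\lambda^3+a\lambda^2+b\lambda+d,
$$

where

$$
a=2-g,\qquad d=cw_0\Big(1-\frac{w_2-w_1^2/w_0}{z}\Big),\qquad ab-d=R. \tag{6}
$$

By the Routh–Hurwitz criterion [9], the point is stable exactly when $a$, $d$ and $R$ are all positive.

#### 2. Bifurcation condition

At the origin $w_n=\beta\langle k^n\rangle$, so

$$
a=\beta(2T-\alpha),\qquad d=c\beta^2(T-v),\qquad R=\beta^2Q(T).
$$

The three conditions are linked by the identity

$$
Q(\alpha/2)=c\,(v-\alpha/2).
$$

If $v\ge z$, then $\alpha/2\le v$. If $v<z$, then $v<\alpha/2$, and the identity places $\alpha/2$ strictly between the roots of $Q$. In both cases $a,d,R>0$ for $T>T_c$, while $d$ or $R$ vanishes at $T_c$. In the second case $T_H>v$ is a simple root, and $a,R>0$ forces $T>T_H$.

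If $T_H>v$, the same two cases give $a,d>0$ at $T_H$, where the cubic factors as $(\lambda+a)(\lambda^2+d/a)$. Nearby its roots are $\lambda_0<0$ and $\mu\pm i\omega$, and $R=-2\mu[(\lambda_0+\mu)^2+\omega^2]$. A simple zero of $Q$ is thus a simple zero of $\mu$. This proves (i).

For Erdős–Rényi graphs $v=1$, and $1/T_H$ is Eq. (19) of Ref. [6]. That formula is stated there for all distributions, but the step from its Eq. (15) to its Eq. (17) replaces $z$ by $\alpha-1$, which requires $v=1$. Equation (2) is the general form. At $v=0$ it gives $T_H=z$ for every $c$, the known homogeneous threshold [2].

### B. Phase separation

#### 1. Fixed-point equations

Put $y=\beta u$, $\eta=\beta h$ and $\xi=yk+\eta$. Fixed points are given by

$$
m=0,\qquad\langle\tanh\xi\rangle=0,\qquad zu=\langle k\tanh\xi\rangle .
$$

The middle equation has a unique solution $\eta(y)$, with $\eta(0)=0$. By the implicit function theorem $\eta'=-\langle ks\rangle/\langle s\rangle$, where $s=\operatorname{sech}^2\xi$. The last equation then defines a function $u=U(y)$ that does not involve $T$. Up to sign, the phase-separated points are therefore the solutions $y>0$ of

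$$
T=U(y)/y .
$$

Differentiation gives

$$
zU'=\langle k^2s\rangle-\frac{\langle ks\rangle^2}{\langle s\rangle}=\min_q\,\langle(k+q)^2s\rangle. \tag{7}
$$

Choose $q=\eta/y$. Since $\xi$ is not identically zero,

$$
\boxed{\,zy^2U'\le\langle\xi^2\operatorname{sech}^2\xi\rangle<\langle\xi\tanh\xi\rangle=zyU\,} \tag{8}
$$

Hence $U(y)/y$ is strictly decreasing. It starts at $U'(0)=v$, and it tends to $0$ because $|U|\le1$. So there is exactly one pair for $T<v$ and none otherwise, and the pitchfork is supercritical.

#### 2. The two ends of the branch

As $y\to0$, we have $k^*=-\eta/y\to-\eta'(0)=z$. If $\mu_4<\infty$, then $\xi=y(k-z)+\langle\xi\rangle$ with $\langle\xi\rangle=\langle\xi-\tanh\xi\rangle=O(y^3)$. The equality in (8) gives $zT=zv-\mu_4y^2/3+o(y^2)$. Since $u=Ty$, this is the stated amplitude.

Let $y\to\infty$ along a sequence on which $k^*\to K\in[-\infty,\infty]$. The condition $\langle\tanh y(k-k^*)\rangle=0$ allows at most half of the mass on either side of $K$, so $K$ is a median. Moreover,

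$$
zu=\langle(k-k^*)\tanh y(k-k^*)\rangle\to\langle|k-K|\rangle,
$$

and this value is the same for all medians. This proves (ii).

#### 3. Stability of the phase-separated pair

By (6)–(8), $d=cw_0(1-U'/T)>0$ along the whole branch. The two remaining Routh–Hurwitz conditions are (3). Since $w_1^2\le w_0w_2$, we have $R\ge(1-g)(2-g+cw_0)$, so $g<1$ suffices.

As $T\uparrow v$, the cubic tends to

$$
\lambda\Big(\lambda^2+\frac{v-z}{v}\,\lambda+\frac{c-z}{v}\Big).
$$

If either coefficient is negative, there is a root with positive real part, and it persists just below $v$. If both are positive, (3) holds just below $v$. Reference [6] finds only the first case because it takes $\mathrm{Var}(k)<z^2$, that is, $v<z$.

#### 4. Bimodal random graph

Let the degrees be $z\pm\delta$ with equal weights and $0<\delta<z$, so that $v=\delta^2/z<z$. Then $\xi=\pm r$ with $r=y\delta$, and $T=v\tanh r/r$. As observed in Ref. [6], $w_n=\phi\langle k^n\rangle$ with $\phi=\beta\operatorname{sech}^2r$. The cubic is thus that of the origin at temperature

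$$
1/\phi=v\,\frac{\sinh2r}{2r},
$$

which increases from $v$ to $\infty$ with $r$. By (i), stability means $1/\phi>T_H$. This is (4), and (iii) is proved.

Parts (i)–(iii) cover the phase boundaries derived in Ref. [6]. Its Eq. (47) is a linear extrapolation of the single condition $a>0$, and the exact criterion (3) takes its place.

### C. Destruction of the limit cycle

A stable fixed point can coexist with a cycle (see the Appendix), so (iv) requires a global argument. We use LaSalle's principle [10]: if a $C^1$ function is eventually monotone along a bounded trajectory, its time derivative vanishes on the limit set of that trajectory, which is invariant.

Assume (5) and put $L=K+T$. Then $L\le z/50$.

#### 1. Bound on the field

Define $\kappa$ by $\langle\tanh\beta(k-\kappa)\rangle=0$. The variable $f=h-cm$ obeys $\dot f=-c\langle\sigma\rangle$. Since $x\ge f-c-k$, it decreases at a rate bounded away from zero whenever $f$ exceeds $\kappa+c$ by a fixed amount. Thus $\limsup f\le\kappa+c$, and $\dot h=f-h$ gives the same bound for $h$. By symmetry and $2c\le T/4$, every trajectory satisfies

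$$
|h|\le\kappa+T/4 \tag{9}
$$

from some time on. We consider only such times.

#### 2. Trajectories that stay in $|u|\le3/4$

The virial-type function $Y=zu^2/2+hm-h^2/(2c)-cm^2$ satisfies, by (1),

$$
\dot Y=\langle x\sigma\rangle-c\langle\sigma\rangle^2-zu^2+c\dot m^2. \tag{10}
$$

Since $\sigma^2\le\beta x\sigma$, we have $c\langle\sigma\rangle^2\le\langle x\sigma\rangle/8$. A median minimizes the mean absolute deviation, so

$$
\langle|x|\rangle\ge|u|\,\langle|k-K|\rangle\ge(z-K)|u|\ge0.98\,z|u| .
$$

The bound $\tanh\theta\ge\theta/(1+\theta)$ for $\theta\ge0$ gives $x\sigma\ge x^2/(|x|+T)$, a convex increasing function of $|x|$. For $|u|\le3/4$, Jensen's inequality therefore yields

$$
\langle x\sigma\rangle\ge\frac{(0.98\,zu)^2}{0.735\,z+0.02\,z}\ge\frac54zu^2 .
$$

Hence $\dot Y\ge\frac3{40}\langle x\sigma\rangle$, which is positive unless $u=h=0$. On an invariant set, $h=0$ forces $m=0$. A trajectory that stays in $|u|\le3/4$ thus converges to the origin.

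#### 3. Trajectories that reach $|u|>3/4$

By symmetry it is enough to consider the region $u\ge3/4$. We first show that the hubs are saturated there.

Let $n(\theta)=1/(1+e^{2\beta\theta})$, so that $1-\sigma=2n(x)$ and $\operatorname{sech}^2\beta x\le4n(x)$. The definition of $\kappa$ reads $\langle n(k-\kappa)\rangle=1/2$. At least half of the nodes have $k\le K$, so

$$
\langle n(k-\kappa)\mathbf 1_{k>K}\rangle\le\tfrac12-\tfrac12n(K-\kappa)\le\tfrac12e^{2\beta(K-\kappa)}. \tag{11}
$$

By (9), $x\ge x_0=(k-\kappa)-(k+T)/4$. Multiplying the bounds $n(x_0)\le e^{-2\beta x_0}$ and $n(x_0)\le e^{\beta(k+T)/2}n(k-\kappa)$ gives

$$
n(x)^2\le e^{1+\beta(2\kappa-k)}\,n(k-\kappa). \tag{12}
$$

For $k>2L$, write $k=2K+\theta T$ with $\theta>2$. Then $k\le\theta L$, and $\theta^4e^{-\theta}<5$ gives $k^4e^{-\beta k}\le5L^4e^{-2\beta K}$. Split the average at $k=2L$ and apply (11) and (12) to the upper part. The constant $\kappa$ cancels, leaving

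$$
\langle k^4n(x)^2\rangle\le16L^4+\tfrac{5e}{2}L^4<25L^4 .
$$

By Cauchy–Schwarz, $\langle k^2n(x)\rangle\le5L^2$ and $\langle k\,n(x)\rangle\le\sqrt5\,L$. Together with (5) and $w_1^2\le\beta w_2$, this gives

$$
w_2\le\frac{2z}{5},\qquad cw_1^2\le\frac{z}{20},\qquad\langle k\sigma\rangle>0.9\,z. \tag{13}
$$

The last bound makes $\dot u>0$ at $u=3/4$, so the trajectory never leaves the region.

Now take a function of Lur'e–Postnikov type [10], with an added squared velocity:

$$
V=T\langle\ln\cosh\beta x\rangle-\tfrac12zu^2+\tfrac12cm^2+z\dot u^2 .
$$

By (1), the first three terms have total derivative $z\dot u^2-cm^2$, and $z\ddot u=(w_2-z)\dot u-cw_1m$. Therefore

$$
\boxed{\,\dot V=-(z-2w_2-cw_1^2)\,\dot u^2-c\,(m+w_1\dot u)^2\,} \tag{14}
$$

By (13), $\dot V<0$ unless $\dot u=m=0$. The limit set therefore consists of fixed points with $u\ge3/4$, and by (ii) it is a single point.

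#### 4. The limiting state

Every trajectory thus converges, and there is no limit cycle. The pair exists because $v\ge\langle|k-z|\rangle^2/z\ge(z-K)^2/z>T$. Its two points are constant trajectories other than the origin, so they satisfy (9) and $|u|>3/4$. By (13) they have $g\le2/5$, and they are stable by (iii).

Finally, the divergence of (1) at the origin is $\beta\alpha-2>0$, so the flow expands volume exponentially in a small ball about it. The points whose forward orbits stay in this ball must form a null set. The basin of the origin lies in the union of the preimages of that set at integer times, so it is null too. This proves (iv). ∎

## III. Conclusion

The local phase diagram follows from one cubic polynomial and the monotone curve $T=U(y)/y$. The argument covers every degree distribution of finite nonzero variance, and it needs no truncation or numerical check. Under condition (5), the functions $Y$ and $V$ show that phase separation also eliminates all sustained oscillations.

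These results concern the mean-field equations (1). We have not treated the stochastic dynamics on a fixed graph, or the kinematic waves simulated in Ref. [6]. Condition (5) is only sufficient, and its constants are not optimized. In particular, the simulated network with degrees 4 and 12 is covered by (i)–(iii) but not by (iv). Locating the exact boundary at which the cycle disappears remains open.

## Appendix: Why part (iv) needs hypotheses

### 1. Instability at very low temperature

Suppose that some $K\ge1$ has $P(k<K)<1/2$ and $P(k>K)<1/2$. This is compatible with arbitrarily large $z/K$. As $T\to0$ on the branch $u>0$, part (ii) gives $\sigma_k\to\operatorname{sgn}(k-K)$ for $k\ne K$. The condition $\langle\sigma\rangle=0$ then gives

$$
p_K\sigma_K\to P(k<K)-P(k>K),
$$

and this limit is smaller than $p_K$ in modulus. Hence $g\ge\beta p_KK^2(1-\sigma_K^2)/z\to\infty$. The trace $g-2$ of the Jacobian becomes positive, and the pair is unstable. A general form of (iv) therefore needs a lower bound on $T$.

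### 2. Coexistence with a periodic orbit

Let $c=z$, $\langle|k-z|\rangle\le\varepsilon z$ and $T\le\varepsilon z$. We show that (1) has a nonconstant periodic orbit if $\varepsilon$ is a small enough absolute constant.

The strip $|u-m|\le\varepsilon$ is forward invariant, because $\frac{d}{dt}(u-m)=\langle(k-z)\sigma\rangle/z-(u-m)$. Put $X=m+h/z$ and $\rho=1/200$. Then

$$
\dot X=\langle\sigma\rangle-2m,\qquad x/z=X+(u-m)+(k/z-1)u .
$$

By Markov's inequality, $\langle\sigma\rangle\to1$ as $\varepsilon\to0$, uniformly on the part of the strip where $X\ge\rho$.

Start from the compact convex set

$$
\Sigma=\{X=\rho,\ -1\le m\le0,\ |u|\le1,\ |u-m|\le\varepsilon\}.
$$

If $\langle\sigma\rangle$ is replaced by 1, the solution is

$$
m=1-Ae^{-t},\qquad X-\rho=2A(1-e^{-t})-t,\qquad1\le A\le2 .
$$

It leaves $X=\rho$ transversally and returns transversally at a time $t\in(3/2,4)$, when $1-m=t/[2(e^t-1)]<0.22$. The equations for $(m,X)$ are linear in the input $\langle\sigma\rangle$. So, for small $\varepsilon$, the true solution also returns, with $m>3/4$.

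For the next $0.07$ time units we have $m\ge0.6$, since $|\dot m|\le2$, and hence $\dot X\le-0.2$. The solution therefore crosses $X=-\rho$ transversally at a point of $-\Sigma$. This first-hit map, followed by a change of sign, is a continuous map of $\Sigma$ into itself. It has a fixed point by Brouwer's theorem. Since (1) is odd, that point lies on a nonconstant periodic orbit.

For the bimodal graph with $\delta\le\varepsilon z$ and $T<\min(\varepsilon z,T_{\rm stab})$, this orbit coexists with the stable pair. Stabilization alone thus does not destroy the cycle, contrary to the unqualified statement in the conclusion of Ref. [6]. Rare hubs can make $\alpha/z$ arbitrarily large while $\langle|k-z|\rangle\le\varepsilon z$, so a large moment ratio alone does not destroy it either.
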